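# A Short Proof of the VC-Dimension Lower Bound for Classes with Unique Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Bartlett and Williamson stated that a thresholded smoothly parametrized function class has VC-dimension at least $k$ whenever the members of some $k$-dimensional manifold of parameters have different decision boundaries. As printed, the statement is known to be false. We prove it, with the same bound $k$, on the condition that the function changes sign at its decision boundary, and in fact under a weaker condition. The proof consists of a maximal choice of sample points and one application of Brouwer's fixed point theorem. It uses no derivatives and no induction, so the parametrization need only be continuous. We then recover the linear lower bounds for two layer networks with small weights and for gaussian radial basis functions.

## 1 Introduction

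Many classifiers, neural networks among them, label an input by the sign of a real function with adjustable parameters. The number of examples needed to learn such a class in the probably approximately correct framework is governed by its VC-dimension [Blumer *et al.* 1989]. It is therefore natural to ask when $k$ parameters force a VC-dimension of at least $k$.

**Definition 1** *Let $F$ be a class of real functions on a set $X$, and let $F_\theta$ consist of the indicator functions of the sets $\{x : \phi(x)>0\}$, $\phi\in F$. A finite subset of $X$ is* shattered *if each of its $\{0,1\}$-labellings is the restriction of a member of $F_\theta$. The supremum of the sizes of shattered sets is $\mathrm{VCdim}(F_\theta)$.*

When $F$ is a vector space, the VC-dimension is its linear dimension [Dudley 1978]. For nonlinear classes, Theorem 10 of [Lee *et al.* 1995] asserts that $\mathrm{VCdim}(F_\theta)\ge k$ if the parametrization is continuously differentiable and distinct points of a $k$-dimensional manifold of parameters give distinct zero sets. The argument selects a Jacobian of maximal rank, splits it into blocks, and applies the inverse and implicit function theorems. Its authors later reported that the assertion fails under the stated conditions, and gave a separate proof of a linear bound for tanh networks [Lee *et al.* 1997]. A replacement theorem for smooth classes was proved in [Erlich *et al.* 1997], which is the closest earlier work. We have had access only to the abstracts of these two 1997 papers, and so do not offer a line-by-line comparison with them.

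The printed statement thus has no proof; Example 3 is a one-line counterexample. The trouble is that a zero set need not lie between a positive and a negative region. We show that once this is required, the conclusion holds in full. Differentiability can be dropped, and no gradient or rank condition is needed.

The proof has two steps. First we place finitely many sample points so as to maximize the number of sign patterns on them. If one classifier then takes both signs very near each of $k$ of the points, those points are shattered. Next we produce such a classifier by the $k$-dimensional intermediate value theorem.

Several ingredients are borrowed. Seeking a shattered set along a single decision boundary goes back to [Bartlett 1993, Lee *et al.* 1995], and our maximal count of patterns takes the place of the maximal rank in the latter paper. Lemma 7 is a form of the classical fact that closed sets separating the pairs of opposite faces of a cube have a common point [Hurewicz and Wallman 1941]. Cutting several sets at once by making integrals vanish is familiar from ham sandwich theorems [Stone and Tukey 1942]. Other connections between topology and the VC-dimension appear in [Blondal *et al.* 2025, Frick *et al.* 2026].

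## 2 Continuously Parametrized Function Classes

Throughout this section $A\subset\mathbf R^m$ and $X\subset\mathbf R^n$ are open, $f:A\times X\to\mathbf R$ is continuous, and $F=\{f(a,\cdot):a\in A\}$. Manifolds are nonempty and need only be topological. Balls have positive radius.

**Definition 2** *The* boundary *of $a\in A$ is $\mathrm{bdy}(a)=\{x\in X:f(a,x)=0\}$. A set $M\subset A$ has* unique decision boundaries *if $a\mapsto\mathrm{bdy}(a)$ is injective on $M$.*

This is the hypothesis of [Lee *et al.* 1995]. By itself it gives no bound.

**Example 3** *Let $A=M=X=\mathbf R^k$ and $f(a,x)=-\|x-a\|^2$. The boundaries $\mathrm{bdy}(a)=\{a\}$ are unique, but $f$ is never positive, so the VC-dimension is $0$. For $f(a,x)=\|x-a\|^2$ it is $1$.*

In each case one of the two signs is missing beside the boundary. This suggests the following terms.

**Definition 4** *The boundary of $a$ is* two-sided *if $f(a,\cdot)$ takes both positive and negative values in every neighbourhood of every point of $\mathrm{bdy}(a)$. It is* thin *if it has empty interior. Parameters $a$ and $b$* disagree *if $f(a,x)f(b,x)<0$ for some $x\in X$. A parameter $a$* cuts *a set $U\subset X$ if $f(a,\cdot)$ takes both positive and negative values on $U$.*

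For differentiable $f$, a boundary on which $\nabla_x f$ does not vanish is two-sided.

Write $Q=[-1,1]^k$, and let $Q_j^+$ and $Q_j^-$ be the faces $a_j=1$ and $a_j=-1$. We use one classical result [Miranda 1940].

**Theorem 5 (Poincaré–Miranda Theorem)** *Let $h_1,\dots,h_k:Q\to\mathbf R$ be continuous, with $h_j\ge0$ on $Q_j^+$ and $h_j\le0$ on $Q_j^-$. Then $h_1,\dots,h_k$ have a common zero.*

This is Brouwer's fixed point theorem applied to the map that sends $a$ to the point of $Q$ nearest to $a-h(a)$. At a fixed point, $h_j(a)>0$ would force $a_j=-1$ and $h_j(a)<0$ would force $a_j=1$, and the hypothesis excludes both.

The first lemma reduces shattering, which requires $2^k$ parameters, to finding one parameter.

**Lemma 6** *Suppose that all members of $M\subset A$ have thin boundaries, and let $(B_i)_{i\in I}$ be a finite list of open balls in $X$. Then there are closed balls $U_i\subset B_i$, with centres $x_i$, that have the following property. If $J\subset I$ and some $a\in M$ cuts $U_i$ for every $i\in J$, then the points $x_i$, $i\in J$, are distinct and form a shattered set.*

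**Proof.** For $y\in\prod_i B_i$, let
$$P(y)=\{s\in\{-1,1\}^I:\ \text{some } b\in M \text{ has } s_if(b,y_i)>0 \text{ for all } i\in I\}.$$
Choose $x\in\prod_iB_i$ with $|P(x)|$ as large as possible, and fix one witness $b$ for each $s\in P(x)$. These witnesses satisfy finitely many strict inequalities, which persist when each $x_i$ moves within a small closed ball $U_i\subset B_i$ centred at $x_i$. So $P(y)\supset P(x)$ for $y\in\prod_iU_i$, and maximality gives
$$P(y)=P(x)\quad\text{for all } y\in\textstyle\prod_iU_i.$$

Now let $a$ cut $U_i$ for every $i\in J$, and prescribe any signs $s_i$, $i\in J$. For $i\in J$, pick $y_i\in U_i$ with $s_if(a,y_i)>0$. For $i\notin J$, use thinness to pick $y_i\in U_i$ with $f(a,y_i)\neq0$, and let $s_i$ be the sign of this value. Then $s\in P(y)=P(x)$. Thus every assignment of signs to $(x_i)_{i\in J}$ is realized, which also shows that these points are distinct. $\square$

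The second lemma will supply the parameter.

**Lemma 7** *For $j=1,\dots,k$, let $(g_i)_{i\in I_j}$ be a finite list of continuous functions on $Q$. Suppose that whenever $a\in Q_j^+$ and $b\in Q_j^-$, some $i\in I_j$ has $g_i(a)g_i(b)<0$. Then there is a point of $Q$ at which a member of each list vanishes.*

**Proof.** Put $\varepsilon_j(a)=1$ if the vector $(\operatorname{sgn}g_i(a))_{i\in I_j}\in\{-1,0,1\}^{I_j}$ occurs at some point of $Q_j^+$, and put $\varepsilon_j(a)=-1$ otherwise. Then $\varepsilon_j=1$ on $Q_j^+$, and by hypothesis $\varepsilon_j=-1$ on $Q_j^-$. The function
$$h_j(a)=\varepsilon_j(a)\prod_{i\in I_j}|g_i(a)|$$
is continuous, because $\varepsilon_j$ is bounded and is locally constant wherever the product is nonzero. Theorem 5 gives a common zero of $h_1,\dots,h_k$. $\square$

**Theorem 8** *Let $M\subset A$ be a $k$-dimensional manifold with unique decision boundaries, all of them two-sided. Then $\mathrm{VCdim}(F_\theta)\ge k$. More generally, the conclusion holds for any $k$-dimensional manifold $M\subset A$ such that*

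1. *every member of $M$ has a thin boundary, and*
2. *any two distinct members of $M$ disagree.*

**Proof.** We first reduce to the general statement. A two-sided boundary is thin. If $a\neq b$ have different two-sided boundaries, then after exchanging them if necessary there is an $x$ with $f(a,x)=0\neq f(b,x)$. Near $x$, the function $f(b,\cdot)$ keeps its sign while $f(a,\cdot)$ takes both signs. So $a$ and $b$ disagree.

Now assume 1 and 2, with $k\ge1$. The manifold contains a homeomorphic copy of $Q$, which we identify with $Q$. Say that an open ball in $X$ *distinguishes* $a$ and $b$ if one of $f(a,\cdot)$, $f(b,\cdot)$ is positive throughout the ball and the other is negative throughout it. By condition 2 and continuity, each pair in $Q_j^+\times Q_j^-$ has a neighbourhood of pairs that are all distinguished by the same ball. By compactness there is a finite list $(B_i)_{i\in I_j}$ such that each pair in $Q_j^+\times Q_j^-$ is distinguished by a ball on the list. Take the index sets $I_1,\dots,I_k$ to be disjoint; the balls themselves may overlap or repeat.

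Apply Lemma 6 with $I=I_1\cup\dots\cup I_k$, and define continuous functions on $Q$ by
$$g_i(a)=\int_{U_i}f(a,x)\,dx .$$
If $B_i$ distinguishes $a$ and $b$, then $g_i(a)g_i(b)<0$, since $U_i\subset B_i$. Lemma 7 therefore gives $a\in Q$ and indices $i_j\in I_j$ with $g_{i_j}(a)=0$ for $j=1,\dots,k$.

On $U_{i_j}$ the continuous function $f(a,\cdot)$ has integral zero, and by condition 1 it is not identically zero. Hence $a$ cuts each of $U_{i_1},\dots,U_{i_k}$. By Lemma 6, their centres form a shattered set of size $k$. $\square$

When boundaries are thin, condition 2 only excludes pairs of classifiers that coincide on a dense open set. Indeed, parameters $a$ and $b$ that do not disagree give the same labels outside the closed nowhere dense set $\mathrm{bdy}(a)\cup\mathrm{bdy}(b)$. If $X$ is connected, $k\geq 1$ and each $f(a,\cdot)$ is real analytic, then condition 2 implies condition 1.

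The next example shows that the bound is attained, and explains why a topological tool appears in the proof.

**Example 9** *Let $\varphi:\mathbf R^k\to\mathbf R^d$ be continuous and injective. Let $X$ be the union of the strips $(i-1,i)\times\mathbf R$, $i=1,\dots,d$, and put $f(a,(s,t))=\varphi_i(a)-t$ on the $i$th strip. The boundaries are unique and two-sided. Two points of one strip cannot be shattered, so*
$$k\le\mathrm{VCdim}(F_\theta)\le d.$$
*When $\varphi$ is the identity, equality holds in Theorem 8. In general we obtain $k\le d$, which is Brouwer's theorem on invariance of dimension.*

In the applications, the boundaries are graphs.

**Corollary 10** *Let $W\subset\mathbf R^\mu$ and $Y\subset\mathbf R^{n-1}$ be nonempty open sets and $T$ an open interval. Let $\gamma:W\times Y\to T$ be continuous, with $w\mapsto\gamma(w,\cdot)$ injective. Suppose that for each $w\in W$, a class $H$ contains a function that has the sign of $t-\gamma(w,y)$ at every $(y,t)\in Y\times T$. Then $\mathrm{VCdim}(H_\theta)\ge\mu$.*

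**Proof.** Apply Theorem 8 to $t-\gamma(w,y)$ with $M=W$. The boundaries are the graphs of the functions $\gamma(w,\cdot)$, so they are unique and two-sided. $\square$

## 3 Two Layer Networks

We now check that Theorem 8 supports the applications in [Lee *et al.* 1995], using the subnetworks chosen there. These reserve one input coordinate for a single hidden unit and give the remaining coordinates to the other units. Accordingly we take $n\ge2$ and write $x=(y,t)\in\mathbf R^{n-1}\times\mathbf R$. In this section $k$ is the number of hidden units.

### 3.1 The Tanh Activation

**Definition 11** *A* two layer network *with activation $\sigma$ computes*
$$x\mapsto w_0+\sum_{i=1}^kw_i\,\sigma(v_i\cdot x+\beta_i).$$
*Its* offsets *are $w_0,\beta_1,\dots,\beta_k$. The activation has the* independence property (IP) *if the constant $1$ and any finitely many functions $s\mapsto\sigma(b_is+\beta_i)$ are linearly independent, provided that all $b_i\ne0$ and $(b_i,\beta_i)\ne\pm(b_j,\beta_j)$ for $i\neq j$. It has the* weak independence property (WIP) *if this holds when all $\beta_i=0$.*

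The function tanh has IP [Sussmann 1992, Albertini *et al.* 1993].

**Theorem 12** *Let $F$ be the class of two layer tanh networks with $n\ge2$ inputs and $k$ hidden units, with inputs and weights confined to arbitrary open neighbourhoods of the origin. Then $\mathrm{VCdim}(F_\theta)\ge(k-1)(n+1)+1$.*

**Proof.** Write $\sigma=\tanh$. Fix the last unit to compute $\tau(t)=c\,\sigma(ct)$ for a small $c>0$. Choose a small bounded open box $Y\times T$ of permitted inputs about the origin. Then $\tau$ is an increasing homeomorphism from $T$ onto an open interval containing $0$. Let the rest of the network compute
$$G(w,y)=w_0+\sum_{i<k}w_i\,\sigma(v_i\cdot y+\beta_i),\qquad v_i\in\mathbf R^{n-1},$$
where $w$ lists all $(k-1)(n+1)+1$ weights. Restrict $w$ to an open box $W$ on which $w_1,\dots,w_{k-1}>0$ and the first coordinates of the $v_i$ lie in pairwise disjoint intervals of positive numbers. Take $W$ close enough to the origin that all weights are permitted and $-G(W\times Y)\subset\tau(T)$. The output $G+\tau$ then has the sign of $t-\gamma$, where $\gamma=\tau^{-1}(-G)$.

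By Corollary 10, it remains to show that $G(w,\cdot)=G(\tilde w,\cdot)$ on $Y$ implies $w=\tilde w$. By analyticity the equality holds on $\mathbf R^{n-1}$. Restrict it to a line $y=su$, where $u$ has distinct inner products with the distinct vectors among $\pm v_i,\pm\tilde v_i$. The $v_i$ and $\tilde v_i$ have positive first coordinates, so none is zero and no two are opposite. By IP, the constant $1$ and the units belonging to distinct pairs $(v,\beta)$ occurring in $w$ or $\tilde w$ are linearly independent. Since $w_i\ne0$, each pair $(v_i,\beta_i)$ also occurs in $\tilde w$, and the disjoint intervals force it to have the same index. Comparing coefficients gives $w=\tilde w$. $\square$

### 3.2 Other Analytic Activations

**Theorem 13** *Theorem 12 holds for every odd real analytic activation $\sigma$ with IP. For networks without offsets and an odd real analytic activation with WIP, it holds with the bound $(k-1)n$.*

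**Proof.** Such a $\sigma$ is nonconstant, so $\sigma'$ is even and has isolated zeros. Thus $\sigma$ is strictly monotone near $0$, and $\sigma(0)=0$. Choose the sign in $\tau(t)=\pm c\,\sigma(ct)$ to make $\tau$ increasing near $0$, and repeat the preceding proof. Without offsets, $G$ has $(k-1)n$ weights and only WIP is used. $\square$

### 3.3 Gaussian Radial Basis Functions

**Theorem 14** *Let $n\ge2$, and let $F$ consist of the functions $x\mapsto\sum_{i=1}^kw_ie^{-\|x-c_i\|^2}$ on $\mathbf R^n$, with adjustable centres $c_i$ and nonzero weights $w_i$. Then $\mathrm{VCdim}(F_\theta)\ge(k-1)n$.*

**Proof.** We may assume $k\ge2$. Set $c_k=(0,\tfrac12)$ and $w_k=e^{1/4}$. For $i<k$, set $c_i=(v_i,0)$ and $w_i=-u_ie^{\|v_i\|^2}$, where $u_i>0$ and the $v_i\in\mathbf R^{n-1}$ range over pairwise disjoint open balls. The function becomes
$$e^{-\|x\|^2}\Big(e^t-\sum_{i<k}u_ie^{2v_i\cdot y}\Big),$$
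which has the sign of $t-\gamma$ for $\gamma=\log\sum_{i<k}u_ie^{2v_i\cdot y}$. Exponentials with distinct exponent vectors are linearly independent, so $\gamma$, as a function of $y$, determines the $(k-1)n$ parameters $u_i,v_i$. Corollary 10 applies. $\square$

For radial basis function networks of suitable size, superlinear lower bounds are also known [Schmitt 2002].

## 4 Conclusions

A $k$-dimensional continuous family of classifiers with distinct two-sided boundaries shatters $k$ points. Distinct zero sets alone do not suffice, but thin boundaries and pairwise disagreement do. The proof rests on the fact that, at a sample carrying the most sign patterns, any pattern obtained by moving the points slightly can also be obtained by changing the parameter. We do not know whether Theorem 8 remains true with pairwise disagreement as its only condition.

## References

[Albertini *et al.* 1993] F. Albertini, E.D. Sontag and V. Maillot, "Uniqueness of Weights for Neural Networks", in *Artificial Neural Networks for Speech and Vision*, ed. R. Mammone, Chapman and Hall, 1993.

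[Bartlett 1993] P.L. Bartlett, "Lower Bounds on the Vapnik-Chervonenkis Dimension of Multi-layer Threshold Networks", in *Proceedings of the Sixth Workshop on Computational Learning Theory*, pp. 144–150, 1993.

[Blondal *et al.* 2025] A. Blondal, H. Hatami, P. Hatami, C. Lalov and S. Tretiak, "Simplicial Covering Dimension of Extremal Concept Classes", arXiv:2511.11819, 2025.

[Blumer *et al.* 1989] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, "Learnability and the Vapnik-Chervonenkis Dimension", *Journal of the ACM*, 36, pp. 929–965, 1989.

[Dudley 1978] R.M. Dudley, "Central Limit Theorems for Empirical Measures", *Annals of Probability*, 6, pp. 899–929, 1978.

[Erlich *et al.* 1997] Y. Erlich, D. Chazan, S. Petrack and A. Levy, "Lower Bound on VC-Dimension by Local Shattering", *Neural Computation*, 9, pp. 771–776, 1997.

[Frick *et al.* 2026] F. Frick, K. Hosseini and A. Vasileuski, "A $\mathbb Z_2$-Topological Framework for Sign-rank Lower Bounds", arXiv:2604.01510, 2026.

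[Hurewicz and Wallman 1941] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[Lee *et al.* 1995] W.S. Lee, P.L. Bartlett and R.C. Williamson, "Lower Bounds on the VC Dimension of Smoothly Parameterized Function Classes", *Neural Computation*, 7, pp. 1040–1053, 1995. Numbering follows the manuscript dated June 20, 1997.

[Lee *et al.* 1997] W.S. Lee, P.L. Bartlett and R.C. Williamson, "Correction to 'Lower Bounds on the VC-Dimension of Smoothly Parametrized Function Classes'", *Neural Computation*, 9, pp. 765–769, 1997.

[Miranda 1940] C. Miranda, "Un'osservazione su un teorema di Brouwer", *Bollettino dell'Unione Matematica Italiana* (2), 3, pp. 5–7, 1940.

[Schmitt 2002] M. Schmitt, "Neural Networks with Local Receptive Fields and Superlinear VC Dimension", *Neural Computation*, 14, pp. 919–956, 2002.

[Stone and Tukey 1942] A.H. Stone and J.W. Tukey, "Generalized 'Sandwich' Theorems", *Duke Mathematical Journal*, 9, pp. 356–359, 1942.

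[Sussmann 1992] H.J. Sussmann, "Uniqueness of the Weights for Minimal Feedforward Nets with a Given Input-Output Map", *Neural Networks*, 5, pp. 589–593, 1992.
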